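\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\S}{\mathbf S}
\newcommand{\m}{\mathbf m}\newcommand{\Id}{\mathbf I}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bJ}{\mathbf J}
\newcommand{\bM}{\mathbf M}\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}\newcommand{\bSig}{\mathbf\Sigma}
\newcommand{\bbP}{\mathbb P}\newcommand{\bbQ}{\mathbb Q}\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}\newcommand{\cH}{\mathcal H}\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}\newcommand{\cC}{\mathcal C}\newcommand{\cN}{\mathcal N}
\newcommand{\D}{\mathsf D}\newcommand{\test}{\mathfrak T}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\Var}{\operatorname{Var}}
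\newcommand{\op}{\mathrm{op}}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{\bfseries\Large Sharp Regularisation Thresholds for the Kernel Likelihood Ratio Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel likelihood ratio test of Santoro and Panaretos compares two samples through a ridge-regularised relative entropy between their Gaussian embeddings. It is known to be consistent when the ridge decays more slowly than $n^{-1/4}$. We determine exactly how far this condition can be relaxed. For samples of equal size, the permutation test is consistent for every universal kernel and every alternative if and only if the ridge is at least of order $n^{-2/3}$. For samples in any other fixed proportion the threshold is $n^{-1/2}$, so enlarging one sample can destroy consistency. Below the threshold, the power tends to zero along a subsequence, for a generic compactly supported kernel on the line and a generic pair of distributions. We also find the exact range of validity of the test's 0--1 law, and its worst-case separation boundary as a function of the ridge. Finally, for equal sample sizes on $[0,1]^d$, we show that the critical exponent is $\min\{1,2(d+1)/(3d)\}$ for the Laplacian kernel and $1$ for the Gaussian kernel.

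\medskip\noindent\textbf{MSC2020 classes:} 62G10, 62G20, 62G09, 46E22
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n\sim\bbP$ and $Y_1,\dots,Y_m\sim\bbQ$ be independent observations on a compact metric space, and consider testing
\[
H_0:\bbP=\bbQ\qquad\text{against}\qquad H_1:\bbP\ne\bbQ .
\]
Kernel tests map the two samples into a reproducing kernel Hilbert space (RKHS) and compare their moments there. The Maximum Mean Discrepancy (MMD) compares the means \cite{gretton}. Its regularised variants first whiten the means by a covariance operator \cite{harchaoui}, and the effect of the regularisation on these variants has been studied in detail \cite{hsl,hs,lacroix}. General tools for bounding the power of permutation tests based on $U$-statistics are given in \cite{kbw}.

Santoro, Waghmare and Panaretos \cite{swp} showed that the Gaussian measures built from the embedded moments of two distinct non-atomic distributions are mutually singular. Santoro and Panaretos \cite{sp} turned this into a test. Their statistic is the relative entropy between the two empirical Gaussians after a ridge $\gamma$ has been added to both covariances, a divergence due to Minh \cite{minh21,minh22}. Singularity appears only as $\gamma\to0$, so it matters how quickly $\gamma$ may vanish. They obtain a 0--1 law, and consistency under permutation calibration, when $\gamma^4\min\{n,m\}\to\infty$. To our knowledge this is the best condition available, and no necessary condition has been given. The results on whitened means do not apply, because the statistic contains a log-determinant of the two empirical covariances.

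\paragraph{Contributions.}
We prove that the permutation test is consistent, for all universal kernels and all $\bbP\ne\bbQ$, if and only if
\begin{equation}\label{eq:kappa}
\kappa:=\frac{1}{\min\{n,m\}^2\,\gamma^3}+\Big|\frac1n-\frac1m\Big|\frac1{\gamma^2}
\end{equation}
stays bounded (Theorem~\ref{thm:consistent}). For example, with $\gamma=n^{-0.6}$ the test is always consistent when $m=n$. With the same ridge and $m=n+\lceil n^{0.9}\rceil$, its power against a fixed non-atomic alternative can have lower limit zero. We also give matching upper and lower bounds for the 0--1 law (Corollary~\ref{cor:01}) and for the smallest detectable separation $\Delta$ (Theorem~\ref{thm:boundary}). The table summarises these results, all of which concern the worst case over bounded kernels.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Guarantee & Sufficient in \cite{sp} & Exact\\\hline
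0--1 law, $n\asymp m$ & $\gamma\gg n^{-1/4}$ & $\gamma\gtrsim n^{-1/2}$\\
Consistency, $m/n\to c\in(0,\infty)\setminus\{1\}$ & $\gamma\gg n^{-1/4}$ & $\gamma\gtrsim n^{-1/2}$\\
Consistency, $m=n$ & $\gamma\gg n^{-1/4}$ & $\gamma\gtrsim n^{-2/3}$\\
Separation, deterministic threshold, $m=n$ & $\Delta^2\gtrsim n^{-1/2}\gamma^{-2}$ & $\Delta^2\asymp n^{-1}\gamma^{-2}$\\
Separation, permutation threshold, $m=n$ & not treated & $\Delta^2\asymp n^{-1}\gamma^{-3/2}$\\\hline
\end{tabular}
\end{center}
We then compute the critical exponents of the Laplacian and Gaussian kernels, the two used in \cite{sp} (Theorem~\ref{thm:kernels}). The Laplacian exponent decreases to $2/3$ as the dimension grows, so the worst case is approached by a standard kernel.

The exponents $1/2$ and $2/3$ have a parametric precedent. He, Meng, Zeng and Xu \cite{he} show that they are the critical growth rates of the dimension for the $\chi^2$ approximation to Gaussian likelihood ratio tests on covariances, without and with Bartlett correction. Their question concerns level, whereas a permutation test is always valid and our question concerns power. A loss of power from unequal sample sizes is also known for graph-based tests \cite{ccs}.

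\section{Background}

For operators on a separable Hilbert space, $\|\cdot\|_r$ is the Schatten $r$-norm and $\|\cdot\|_\op$ is the operator norm. Thus $\|\cdot\|_2$ is the Hilbert--Schmidt norm, with inner product $\langle\bA,\bB\rangle=\tr(\bA^*\bB)$. Put $\varphi(\lambda)=\lambda-1-\log\lambda$. For positive, boundedly invertible $\bA,\bB$ with trace-class difference, let
\[
\D(\bA,\bB)=\tr\varphi(\bB^{-1/2}\bA\bB^{-1/2})=-\log{\det}_2(\bB^{-1/2}\bA\bB^{-1/2}).
\]
This is unchanged when the same invertible congruence is applied to $\bA$ and $\bB$. We call $\bA,\bB$ \emph{$\Lambda$-comparable} if $\Lambda^{-1}\bB\preceq\bA\preceq\Lambda\bB$. A property is \emph{generic} in a complete metric space if it holds on a countable intersection of dense open sets. By Baire's theorem such an intersection is dense.

\subsection{Reproducing Kernel Hilbert Spaces}
Let $\cX$ be a compact metric space, and let $\cP(\cX)$ be its set of probability measures with the weak topology. Let $k$ be a continuous positive semidefinite kernel on $\cX$, with RKHS $\cH$ and features $k_x=k(x,\cdot)$. We assume throughout that $k(x,x)\le1$ and $0<\gamma\le1$; rescaling $k$ amounts to rescaling $\gamma$. The kernel is \emph{universal} if $\cH$ is dense in $C(\cX)$.

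Our counterexamples use the class $\cK$ of continuous positive definite functions $\Psi:\mathbb R\to\mathbb R$ that vanish outside $[-1,1]$ and satisfy $\Psi(0)=1$. It is convex, complete in the uniform norm, and contains $(1-|t|/h)_+$ for $0<h\le1$. Every $\Psi\in\cK$ gives a universal kernel $\Psi(x-y)$ on $[0,1]$. Indeed, a signed measure $\mu$ annihilating $\cH$ satisfies $\int|\hat\mu|^2\hat\Psi=0$, and $\hat\Psi\ge0$ is analytic, hence positive almost everywhere.

\paragraph{Kernel Embeddings.}
Write $\m_\bbP=\int k_x\,d\bbP(x)$ and $\S_\bbP=\int k_x\otimes k_x\,d\bbP(x)$. Since $\langle f,\S_\bbP f\rangle=\int f^2d\bbP$, the operator $\S_\bbP$ determines $\bbP$ when $k$ is universal. The distance $\|\S_\bbP-\S_\bbQ\|_2$ is the MMD of the kernel $k^2$. For translation-invariant kernels it equals the weighted $L^2$ distance between characteristic functions that measures separation in \cite[Theorem 3.11]{sp}.

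\paragraph{Leverage.}
The ridge leverage function \cite{bach,am} of a finite measure $R$, and its moments, are
\[
\ell(x)=\langle k_x,(\S_R+\gamma\Id)^{-1}k_x\rangle\le\gamma^{-1},\qquad L_r=\int\ell^r\,dR .
\]
In particular $L_1=\tr[\S_R(\S_R+\gamma\Id)^{-1}]$ is the effective dimension. Unless stated otherwise, $R=(n\bbP+m\bbQ)/N$ is the pooled distribution. Here and below, $N=n+m$ and $\nu=\min\{n,m\}$.

\section{Limits of Regularised Kernel Likelihood Testing}

The central and non-central criteria of \cite{sp} are
\begin{align*}
\test^0_\gamma(\bbP,\bbQ)&=\tfrac12\D(\S_\bbP+\gamma\Id,\S_\bbQ+\gamma\Id),\\
\test_\gamma(\bbP,\bbQ)&=\test^0_\gamma(\bbP,\bbQ)+\tfrac12\|(\S_\bbQ+\gamma\Id)^{-1/2}(\m_\bbP-\m_\bbQ)\|^2 .
\end{align*}
We call the last summand the Mahalanobis term.

\subsection{The Two-Sample Test}
Let $T$ be either criterion evaluated at the empirical measures $\bbP_n,\bbQ_m$. Statements about $T$ hold for both choices, and $T^0$ denotes the central one. Let $Z_1,\dots,Z_N$ be the pooled sample, listing the $X_i$ first, and let $\sigma$ be an independent uniform permutation. Write $T^\sigma$ for the statistic with first group $Z_{\sigma(1)},\dots,Z_{\sigma(n)}$, and $\hat q$ for its $(1-\alpha)$-quantile given the data, where $\alpha\in(0,1)$ is fixed. The \emph{permutation test} rejects if $T>\hat q$ and accepts if $T<\hat q$. Our results on power hold however the case $T=\hat q$ is decided.

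The statistic makes sense for any $N$ feature vectors in the unit ball of a Hilbert space. It is a continuous function of their Gram matrix, as one sees by taking the columns of the square root of that matrix as features.

\subsection{Theoretical Guarantees and Lower Bounds}
We begin with a power bound. It does not require $T$ to be close to its population value, only that the large part of the error be shared by $T$ and $T^\sigma$.

\begin{proposition}[Power]\label{prop:power}
For $\alpha,\delta\in(0,1)$ there is a constant $C$, depending only on $\alpha$ and $\delta$, such that the permutation test has power at least $1-\delta$ whenever $\gamma\ge1/\nu$ and
\[
\|\S_\bbP-\S_\bbQ\|_2^2\ge C\rho,\qquad\text{where}\quad\rho:=\frac{\sqrt{1+L_3}}{\nu}+\Big|\frac1n-\frac1m\Big|L_2 .
\]
\end{proposition}

The main result is that the resulting condition for consistency is also necessary. In the next two statements $(n,m,\gamma)=(n_j,m_j,\gamma_j)$ is any sequence with $\nu\to\infty$.

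\begin{theorem}[Consistency against fixed alternatives]\label{thm:consistent}
Let $\kappa$ be as in \eqref{eq:kappa}.
\begin{enumerate}
\item If $\kappa$ is bounded, the power of the permutation test tends to $1$ for every universal kernel and every $\bbP\ne\bbQ$.
\item If $\kappa$ is unbounded, then for a generic $(\Psi,\bbP,\bbQ)\in\cK\times\cP([0,1])^2$ the measures $\bbP,\bbQ$ are distinct and non-atomic, and the power of the permutation test with kernel $\Psi(x-y)$ has lower limit $0$.
\end{enumerate}
\end{theorem}

In (ii) the kernel and the distributions do not depend on the sample size, and the two Gaussian embeddings are mutually singular by \cite{swp}. The following example shows where the two terms of $\kappa$ come from.

\begin{example}[Isolated observations]\label{ex:isolated}
Suppose that one feature vector has squared norm $a$ and is orthogonal to all the others. Put $x=a/(n\gamma)$ and $y=a/(m\gamma)$. The observation contributes $\varphi(1+x)$ to $2T^0$ if it lies in the first group, and $\varphi(1/(1+y))$ if it lies in the second. For $x,y\le1$ the difference is
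\begin{equation}\label{eq:omega}
\omega:=\varphi(1+x)-\varphi\Big(\frac1{1+y}\Big)=\frac{x^2-y^2}2+\frac{2y^3-x^3}3+O(x^4+y^4).
\end{equation}
If the two samples contain different proportions of such observations, a random permutation transfers a net number of order $\nu$ between the groups. When the transfer is towards the group where they contribute more, permuting \emph{raises} the statistic by order $\nu|\omega|$. The quadratic part of \eqref{eq:omega} produces the second term of $\kappa$. It vanishes when $n=m$, leaving the cubic part, which produces the first.
\end{example}

The proof of Theorem~\ref{thm:consistent} also gives the range of the null half of the 0--1 law \cite[Corollary 3.9]{sp}. (Under $H_1$, with a universal kernel, $T$ stays away from zero for every ridge sequence, by \eqref{eq:crude} below.)

\begin{corollary}[0--1 law]\label{cor:01}
If $\liminf\nu\gamma^2>0$, then $T\to0$ in probability for every kernel and every $\bbP=\bbQ$. Otherwise there are $\Psi\in\cK$ and a non-atomic $\bbP=\bbQ$ for which $T\to\infty$ in probability along a subsequence.
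\end{corollary}

Thus, for $n=m$ and $n^{-2/3}\le\gamma\ll n^{-1/2}$, the statistic can diverge under the null although the permutation test is always consistent.

The remaining lower bounds come from fluctuation rather than bias. They rest on the following limit theorem.

\begin{proposition}[Null fluctuations]\label{prop:null}
Let $n=m$, and let the features $\phi_1,\dots,\phi_{2n}$ be i.i.d.\ in the unit ball, with a law that may depend on $n$. Put $\psi_i=(\E\,\phi_1\otimes\phi_1+\gamma\Id)^{-1/2}\phi_i$. Suppose that, for a constant $c>0$ and a sequence $L\to\infty$ with $L\log^2n=o(n)$,
\[
\|\psi_1\|^2\le L\quad\text{a.s.},\qquad\E\langle\psi_1,\psi_2\rangle^4\ge cL^3 .
\]
Then there is $v_n\asymp L^{3/2}/n$ such that $(T^0-T^{0,\sigma})/v_n$ converges in law to $\cN(0,1)$. Moreover, with probability tending to one, the regularised covariances of the two groups are $2$-comparable, both before and after permutation.
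\end{proposition}

We turn to the separation boundary, taking $n=m$ as in \cite{sp}.

\begin{theorem}[Separation boundary]\label{thm:boundary}
Let $n=m\to\infty$, $\gamma=\gamma_n\to0$ and $\Delta=\Delta_n>0$. Call $(\bbP,\bbQ)$ separated if $\|\S_\bbP-\S_\bbQ\|_2\ge\Delta$, and let $k^{(n)}(x,y)=(1-n^3|x-y|)_+$ on $[0,1]$.
\begin{enumerate}
\item Let $\gamma\ge n^{-2/3}$. If $n\gamma^{3/2}\Delta^2\to\infty$, the power of the permutation test tends to $1$ uniformly over kernels and separated pairs. If $n\gamma^{3/2}\Delta^2\to0$, then for the kernels $k^{(n)}$ it is at most $\alpha+o(1)$ along some sequence of separated pairs.
\item Let $\gamma\ge n^{-1/2}$. The test that rejects when $T\ge3/(2\alpha n\gamma^2)$ has level $\alpha$. If $n\gamma^2\Delta^2\to\infty$, its power tends to $1$ uniformly over kernels and separated pairs. If $n\gamma^2\Delta^2\to0$, then for the kernels $k^{(n)}$, any deterministic thresholds that give level $\alpha$ under all null distributions give power tending to $0$ along some sequence of separated pairs.
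\end{enumerate}
\end{theorem}

\begin{remark}
The bound of \cite{sp} is best for a ridge that does not vanish, which is attributed there to the method of proof \cite[Remark 3.12]{sp}. Theorem~\ref{thm:boundary} shows that deterioration as $\gamma\to0$ is unavoidable for a guarantee that, like theirs, uses this distance and depends on the kernel only through its supremum. A small ridge can still be beneficial against particular alternatives.
\end{remark}

\section{Laplacian and Gaussian Kernels}

We now fix $\cX=[0,1]^d$ and a bandwidth $h>0$, and consider the Laplacian kernel $\exp(-\|x-y\|/h)$ and the Gaussian kernel $\exp(-\|x-y\|^2/(2h))$. Both are universal. The lower bound for the Laplacian kernel uses one explicit alternative.

\begin{center}
\fbox{\begin{minipage}{.92\textwidth}
\textbf{Model 1.} Let $\xi_1\sim\mathrm{Bernoulli}(\theta)$ and $\xi_2,\xi_3,\ldots\sim\mathrm{Bernoulli}(1/2)$ be independent, and let $\mu_\theta$ be the law of $(\sum_{j\ge1}\xi_j2^{-j^2},0,\dots,0)$. Set
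\[
\bbP=\tfrac12\mathrm{Unif}([0,1]^d)+\tfrac12\mu_{1/4},\qquad\bbQ=\tfrac12\mathrm{Unif}([0,1]^d)+\tfrac12\mu_{3/4}.
\]
These measures are non-atomic, and their means are at distance $1/8$.
\end{minipage}}
\end{center}

\begin{theorem}[Critical exponents]\label{thm:kernels}
Let $n=m$ and $\gamma=n^{-b}$ with $b\ge0$. Put
\[
b_*=\min\Big\{1,\frac{2(d+1)}{3d}\Big\}\ \text{ for the Laplacian kernel},\qquad b_*=1\ \text{ for the Gaussian kernel}.
\]
\begin{enumerate}
\item If $b<b_*$, the power of the permutation test tends to $1$ for all $\bbP\ne\bbQ$.
\item If $b_*<b\le1$, so that the kernel is Laplacian and $d\ge3$, the power in Model 1 is at most $\alpha+o(1)$.
\item If $b>1$, then for any universal kernel on $[0,1]^d$, a generic pair $(\bbP,\bbQ)$ is distinct and non-atomic, and the power against it has lower limit $0$.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not decide the case $b=b_*$, or the exponents of these two kernels for unequal samples. All our lower bounds concern a single ridge sequence. The experiments in \cite{sp} combine finitely many ridges by a Bonferroni correction, and for a fixed kernel such a combination is consistent as soon as one of its members is.
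\end{remark}

\appendix
\section{Proofs}
\subsection*{Proofs of main results}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Consider a sequence of problems, in which $\cX,k,\bbP,\bbQ,n,m,\gamma$ may all vary, with $\gamma\ge1/\nu$ and $\|\S_\bbP-\S_\bbQ\|_2^2/\rho\to\infty$. If no constant $C$ existed, there would be such a sequence with power below $1-\delta$ throughout. By Lemma~\ref{lem:perm}(ii), it therefore suffices to show that $P(T^\sigma\ge T)\to0$ along a subsequence. Since $\|\S_\bbP-\S_\bbQ\|_2\le2$, we have $\rho\to0$. We may assume that $m/n$ either stays away from $1$ or tends to $1$.

We \emph{whiten} by applying $(\S_R+\gamma\Id)^{-1/2}$ to the means, and to both sides of the regularised covariances. This leaves the statistic unchanged. Write $\psi_i=(\S_R+\gamma\Id)^{-1/2}k_{Z_i}$, so that $\|\psi_i\|^2=\|\psi_i\otimes\psi_i\|_2=\ell(Z_i)$.

\medskip\noindent\emph{Case 1: $m/n$ stays away from $1$.}
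Then $\rho\gtrsim(1+L_2)/\nu\gtrsim(L_1+L_2)/\nu$. By Lemma~\ref{lem:perm}(i), the whitened regularised covariances of the permuted groups are within $O_P(\sqrt{L_2/\nu})$ of $\Id$ in Hilbert--Schmidt norm, and the whitened means differ by $O_P(\sqrt{L_1/\nu})$. Hence, by Lemma~\ref{lem:det}(i), for any ratio $m/n$,
\begin{equation}\label{eq:small}
(L_1+L_2)/\nu\to0\quad\Longrightarrow\quad T^\sigma=O_P\big((L_1+L_2)/\nu\big).
\end{equation}
So $T^\sigma=O_P(\rho)$. The same lemma, applied without whitening, gives
\begin{equation}\label{eq:crude}
4\sqrt T\ge\|\S_{\bbP_n}-\S_{\bbQ_m}\|_2\ge\|\S_\bbP-\S_\bbQ\|_2-O_P(\nu^{-1/2}).
\end{equation}
Thus $T/\rho\to\infty$ in probability, which settles this case.

\medskip\noindent\emph{Case 2: $m/n\to1$.}
Put $p=n/N$, $q=m/N$ and $\eta=\sqrt{1+L_3}/N\le\rho$. Note that $L_1/N\le\eta$. Fix a deterministic permutation $\tau$. Let $w_i=1/n$ if $\tau$ puts $Z_i$ in the first group, and $w_i=-1/m$ otherwise. Define
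\[
\bW_i=\psi_i\otimes\psi_i-\E\,\psi_i\otimes\psi_i,\qquad\bE=\sum_iw_i\bW_i,\qquad\bG=\frac1N\sum_i\bW_i,\qquad\bM=\sum_iw_i\,\E\,\psi_i\otimes\psi_i .
\]
Let $\bSig_\bbP,\bSig_\bbQ$ be the whitened $\S_\bbP,\S_\bbQ$. Then $\bM=c_\tau(\bSig_\bbP-\bSig_\bbQ)$, where $c_\tau=\sum_{i\le n}w_i\in[-1,1]$. The operator $p\bSig_\bbP+q\bSig_\bbQ$ is dominated by $\Id$ and has trace $L_1$. Hence, with $s_\tau=\|\bM\|_2$,
\begin{equation}\label{eq:M}
\|\bM\|_\op\le\max\{1/p,1/q\}=2+o(1),\qquad s_\tau^2\lesssim c_\tau^2L_1 .
\end{equation}

The whitened regularised covariances of the two groups are $\Id+\bG+q(\bM+\bE)$ and $\Id+\bG-p(\bM+\bE)$. Put $\bJ=(\Id+\bG)^{-1}$ and $\bH=\bJ^{1/2}(\bM+\bE)\bJ^{1/2}$. The spectrum of $\bH$ lies in $(-1/q,1/p)$, and
\[
2T^{0,\tau}=\tr f(\bH),\qquad f(t)=\varphi\Big(\frac{1+qt}{1-pt}\Big).
\]
We have $f'(t)=tg(t)$ with $g(t)=(1-pt)^{-2}(1+qt)^{-1}$. The function $g$ is log-convex, so it lies above its tangent $1+(2p-q)t$. Since $f(t)=t^2\int_0^1ug(ut)\,du$, it follows that, with $c_3=(2p-q)/3\to1/6$,
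\begin{equation}\label{eq:cubic}
f(t)\ge\tfrac12t^2+c_3t^3\ \text{ on all of }(-1/q,1/p),\qquad f(t)=\tfrac12t^2+c_3t^3+O(t^4)\ \text{ for }|t|\le\tfrac12 .
\end{equation}

We next expand $\tr\bH^r=\tr[(\bJ\bM+\bJ\bE)^r]$ for $r=2,3$. All bounds are uniform in $\tau$. By Lemma~\ref{lem:moments}, $\|\bE\|_4$ and $\|\bG\|_4$ are $O_P(\sqrt\eta)$. Therefore $\|\bJ\|_\op=1+o_P(1)$ and $\|\bJ-\Id\|_4=O_P(\sqrt\eta)$. Put $\mu_\tau=\E\|\bE\|_2^2$. The identity $\bJ=\Id-\bG+\bG^2\bJ$, H\"older's inequality for Schatten norms and Lemma~\ref{lem:moments} give
\begin{align*}
\tr[(\bJ\bM)^2]&=(1+o_P(1))s_\tau^2,\\
\tr[\bJ\bM\bJ\bE]&=\langle\bM,\bE\rangle+O_P(s_\tau\eta)=O_P(s_\tau\sqrt\eta),\\
\tr[(\bJ\bE)^2]&=\|\bE\|_2^2-2\tr(\bG\bE^2)+O_P(\eta^2)=\mu_\tau+O_P(\eta).
\end{align*}
In the same way, using \eqref{eq:M},
\begin{align*}
|\tr[(\bJ\bM)^3]|&\le(2+o_P(1))s_\tau^2,&\tr[(\bJ\bM)^2\bJ\bE]&=O_P(s_\tau^2\sqrt\eta),\\
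\tr[\bJ\bM(\bJ\bE)^2]&=O_P(s_\tau\eta),&\tr[(\bJ\bE)^3]&=\tr\bE^3+O_P(\eta^2)=O_P(\eta).
\end{align*}

For the identity permutation, $s:=s_{\rm id}\ge\frac12\|\S_\bbP-\S_\bbQ\|_2$, because $\S_R+\gamma\Id\preceq2\Id$. The inequality in \eqref{eq:cubic} yields
\begin{equation}\label{eq:obs}
2T\ge\tfrac12\mu_{\rm id}+\big(\tfrac12-\tfrac13-o_P(1)\big)s^2-O_P(s\sqrt\eta+\eta).
\end{equation}
For the random permutation, Lemma~\ref{lem:perm}(i) applied to the original group labels gives $\E c_\sigma^2\lesssim1/N$. So $s_\sigma^2=O_P(\eta)$ by \eqref{eq:M}, and $\|\bH\|_4=O_P(\sqrt\eta)$. Both whitened covariances then tend to $\Id$ in operator norm, so the Mahalanobis term is $O_P(L_1/N)=O_P(\eta)$. The expansion in \eqref{eq:cubic} yields
\begin{equation}\label{eq:permuted}
2T^\sigma=\tfrac12\mu_\sigma+O_P(\eta).
\end{equation}
Finally $\mu_\tau=\sum_iw_i^2\,\E\|\bW_i\|_2^2$ and $\sum_i\E\|\bW_i\|_2^2\le NL_2$, so that
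\[
|\mu_\sigma-\mu_{\rm id}|\le|n^{-2}-m^{-2}|\,NL_2\lesssim\rho .
\]
Subtracting \eqref{eq:permuted} from \eqref{eq:obs} and using $s^2/\rho\to\infty$, we get $P(T^\sigma\ge T)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}(i)]
Boundedness of $\kappa$ implies $\nu\gamma\to\infty$. Let $\lambda_i$ be the eigenvalues of $\S_\bbP+\S_\bbQ\succeq\S_R$, and put $\theta(\gamma)=\sum_i\gamma\lambda_i/(\lambda_i+\gamma)\le2$. By dominated convergence, $\theta(\gamma)\to0$ as $\gamma\to0$. We have $L_r\le\gamma^{1-r}L_1\le\gamma^{-r}\theta$, so
\[
\rho\le\nu^{-1}+\sqrt{\kappa\theta}+\kappa\theta .
\]
Along a subsequence with $\gamma\to0$ we have $\theta\to0$. Along one with $\gamma$ bounded below we have $\kappa\to0$. Hence $\rho\to0$, and Proposition~\ref{prop:power} applies because $\S_\bbP\ne\S_\bbQ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}(ii)]
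We first reduce the claim to a finite construction by a category argument, in the manner of Freedman \cite{freedman}.

\medskip\noindent\emph{Step 1: reduction.}
Measures with an atom of mass at least $1/r$ form a closed set with empty interior, and so do pairs with $\bbP=\bbQ$. A generic pair is therefore distinct and non-atomic. Let $\pi_j(\Psi,\bbP,\bbQ)=P(T^\sigma>T)$ at the $j$th term of the sequence. The statistic is jointly continuous in $\Psi$ and the data, so $\pi_j$ is lower semicontinuous by the portmanteau theorem. Hence
\[
\mathcal U_r=\bigcup_{j\ge r}\{\pi_j>1-1/r\}
\]
is open. On $\bigcap_r\mathcal U_r$ the power has lower limit $0$, by Lemma~\ref{lem:perm}(ii). It remains to show that each $\mathcal U_r$ is dense. For this it suffices to approximate triples $(\Psi,\mu,\mu')$ in which $\mu,\mu'$ have the same finite support $F$. Fix such a triple, and let $k_x$ denote the features of $\Psi$.

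\medskip\noindent\emph{Step 2: size of the perturbation.}
Put $\beta=\nu|1/n-1/m|\in[0,1)$ and $t_0=\min\{1,1/(\nu\gamma)\}$. The quantity $\nu(\beta t_0^2+t_0^3)$ equals $\kappa$ if $\nu\gamma\ge1$, and is at least $\nu$ otherwise. Pass to a subsequence on which it diverges, and on which $\beta/t_0$ either tends to $0$ or is bounded below. Choosing $t$ so that $t/t_0\to0$ slowly enough, we obtain respectively
\[
\beta/t\to0\ \text{ and }\ \nu t^3\to\infty,\qquad\text{or}\qquad t/\beta\to0\ \text{ and }\ \nu\beta t^2\to\infty .
\]
Set $a=t\nu\gamma\le t/t_0\to0$. The numbers $x,y$ of Example~\ref{ex:isolated} are then $t$ and $(1-\beta)t$ in some order, so $|x^2-y^2|=\beta(2-\beta)t^2$. By \eqref{eq:omega}, $\omega\sim t^3/3$ in the first case, and $|\omega|\ge(\frac12-o(1))\beta t^2$ in the second. In both cases $\nu|\omega|\to\infty$. Pass to a further subsequence on which $\omega$ has constant sign. Fix a small $\varepsilon>0$, and choose $\{\varepsilon_1,\varepsilon_2\}=\{\varepsilon,2\varepsilon\}$ so that $(\varepsilon_2-\varepsilon_1)\omega>0$.

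\medskip\noindent\emph{Step 3: the perturbed triple.}
For $0<\zeta\le1$, consider
\[
(1-a)\Psi+a(1-|\cdot|/\zeta^2)_+,\qquad(1-\varepsilon_1)\mu+\varepsilon_1\mathrm{Unif}[0,\zeta],\qquad(1-\varepsilon_2)\mu'+\varepsilon_2\mathrm{Unif}[0,\zeta].
\]
This is within $2a$ of $\Psi$ in uniform norm, and within $2\varepsilon$ of $\mu,\mu'$ in total variation. Give an observation type $*$ if it comes from the uniform component, and otherwise let its type be its value in $F$. As $\zeta\to0$ with $j$ fixed, the Gram matrix converges in law to that of the following \emph{limit model}. Observation $i$ has feature
\[
g_z:=\sqrt{1-a}\,k_z+\sqrt a\,e'_z\ \text{ if its type is }z\in F,\qquad g_*+\sqrt a\,e_i\ \text{ if its type is }*,
\]
where $g_*=\sqrt{1-a}\,k_0$, and the vectors $e'_z,e_i$ are orthonormal and orthogonal to $\cH$. By the portmanteau theorem, density of $\mathcal U_r$ follows once we show that $P(T^\sigma>T)\to1$ in the limit model: take $\varepsilon$ small, then $j$ large, then $\zeta$ small.

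\medskip\noindent\emph{Step 4: the limit model.}
There is $c_0>0$ such that, with probability tending to one, every type has relative frequency at least $c_0$ in each group, before and after permutation (Lemma~\ref{lem:perm}(i)). We work on this event. Let $\bA$ be the regularised covariance of any of these groups, and put $\bA_0=\gamma\Id+\sum_{z\in F\cup\{*\}}g_z\otimes g_z$. Using $(u+v)\otimes(u+v)\preceq2u\otimes u+2v\otimes v$ and $a/\nu\le\gamma$, we find
\[
\tfrac{c_0}3\bA_0\preceq\bA\preceq3\bA_0 .
\]
So the regularised covariances of the two groups are $(9/c_0)$-comparable.

Now replace every $g_z$, including $g_*$, by $0$. This changes each covariance by an operator of rank at most $|F|+2$, since the range of the change is spanned by the $g_z$ and the sum of that group's vectors $e_i$. The new regularised covariances are diagonal and $2$-comparable. Let $N_1,N_2$ count the observations of type $*$ in the two groups. Lemma~\ref{lem:det}(iii) and (iv) give
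\begin{equation}\label{eq:dust}
2T=N_1\,\varphi(1+x)+N_2\,\varphi\big(1/(1+y)\big)+O(1),
\end{equation}
and likewise after permutation, with a constant depending only on $|F|$ and $c_0$. Since $N_1+N_2$ is invariant, $2(T^\sigma-T)=(N_1^\sigma-N_1)\omega+O(1)$. Chebyshev's inequality and Lemma~\ref{lem:perm}(i), applied to the smaller group, give
\[
N_1^\sigma-N_1=N_2-N_2^\sigma=\frac{nm}N(\varepsilon_2-\varepsilon_1)+O_P(\sqrt\nu).
\]
As $nm/N\ge\nu/2$, Step 2 shows that $T^\sigma-T\to+\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:01}]
Under the null, $T$ and $T^\sigma$ have the same law. If $\liminf\nu\gamma^2>0$, then $(L_1+L_2)/\nu\le2\theta(\gamma)/(\nu\gamma^2)\to0$, as in the proof of Theorem~\ref{thm:consistent}(i). So \eqref{eq:small} gives $T\to0$.

Otherwise $\nu t_0^2\to\infty$ along a subsequence. Choose $t$ with $t/t_0\to0$ and $\nu t^2\to\infty$, and repeat Steps 3 and 4 with $\mu=\mu'$ and $\varepsilon_1=\varepsilon_2=\varepsilon$. In \eqref{eq:dust} the smaller group contributes $(\varepsilon/2+o_P(1))\nu t^2$, so $T\to\infty$ in the limit model. The open sets $\bigcup_{j\ge r}\{P(T>r)>1-1/r\}$ are therefore dense in $\cK\times\cP([0,1])$, and we conclude as in Step 1.
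\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
Let $\bSig=\E\,\psi_1\otimes\psi_1\preceq\Id$ and $\bW_i=\psi_i\otimes\psi_i-\bSig$. Let $\bU,\bV$ be the averages of the $\bW_i$ over the two groups. Then
\[
2T^0=\D(\Id+\bU,\Id+\bV)=:\tfrac12\|\bU-\bV\|_2^2+\Phi(\bU,\bV).
\]

\noindent\emph{Step 1: the remainder has small fluctuations.}
We have $\|\bW_i\|_\op\le L$, $\E\bW_i^2\preceq L\bSig$ and $\tr\bSig\le L$. Apply Lemma~\ref{lem:bernstein} with $\bB=nL(\bSig+e\otimes e)$, where $e$ is a unit vector, so that $nL\le\|\bB\|_\op\le2nL$. With probability tending to one,
\[
\|\bU\|_\op,\ \|\bV\|_\op\le s:=4\sqrt{L\log n/n}\to0 .
\]
The permuted pair $(\bU^\sigma,\bV^\sigma)$ has the same law as $(\bU,\bV)$, so comparability follows.

By Lemma~\ref{lem:det}(ii), the partial gradients of $\Phi$ are
\[
(\Id+\bV)^{-1}-(\Id+\bU)^{-1}-(\bU-\bV)\qquad\text{and}\qquad(\bU-\bV)-(\Id+\bV)^{-1}(\bU-\bV)(\Id+\bV)^{-1}.
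\]
Both have operator norm $O(s^2)$ on the convex set of self-adjoint trace-class pairs with operator norms at most $s$. On that set $\Phi$ is thus $O(s^2)$-Lipschitz in trace norm. Let $\tilde\Phi$ be an extension to all pairs with the same Lipschitz constant. Changing one observation moves $(\bU,\bV)$ by at most $2L/n$ in trace norm, so the Efron--Stein inequality gives
\[
\Var\tilde\Phi(\bU,\bV)\lesssim n(s^2L/n)^2\lesssim L^4n^{-3}\log^2n=o(L^3/n^2).
\]
Since $\tilde\Phi(\bU,\bV)$ and $\tilde\Phi(\bU^\sigma,\bV^\sigma)$ have the same law, $\Phi(\bU,\bV)-\Phi(\bU^\sigma,\bV^\sigma)=o_P(L^{3/2}/n)$.

\medskip\noindent\emph{Step 2: the quadratic part decouples.}
Let $\epsilon_i=\pm1$ be the original group labels, and let $I$ be the set of indices whose group is unchanged by $\sigma$. Put $\bB_1=\sum_{i\in I}\epsilon_i\bW_i$ and $\bB_2=\sum_{i\notin I}\epsilon_i\bW_i$. Then $n(\bU-\bV)=\bB_1+\bB_2$ and $n(\bU^\sigma-\bV^\sigma)=\bB_1-\bB_2$, whence
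\[
T^0-T^{0,\sigma}=n^{-2}\langle\bB_1,\bB_2\rangle+o_P(L^{3/2}/n).
\]
As $|I|/n\to1$ in probability, we may condition on $\sigma$ and assume that $|I|/n\to1$.

\medskip\noindent\emph{Step 3: normal limit.}
We check moment conditions of the kind used by Hall \cite{hall}. Let $\cC$ be the covariance operator of $\bW_1$ on the Hilbert--Schmidt class. For any $\bB$ in that class,
\[
\langle\bB,\cC\bB\rangle\le\E\langle\psi_1,\bB\psi_1\rangle^2\le L\,\E\|\bB\psi_1\|^2\le L\|\bB\|_2^2 .
\]
So $\|\cC\|_\op\le L$. Since $\|\bW_1\|_2\le2L$, also $\langle\bW_1,\cC\bW_1\rangle\le4L^3$. Moreover $|\langle\bW_1,\bW_2\rangle-\langle\psi_1,\psi_2\rangle^2|\le2L$. Together with the hypothesis, these bounds give
\[
\tr\cC^2=\E\langle\bW_1,\bW_2\rangle^2\asymp L^3,\qquad\tr\cC^4\lesssim L^5,\qquad\E\langle\bW_1,\bW_2\rangle^4\lesssim L^7 .
\]
Given $\bB_2$, the variable $\langle\bB_1,\bB_2\rangle$ is a sum of $|I|$ independent centred terms, each of variance $\langle\bB_2,\cC\bB_2\rangle$. The latter has mean $(2n-|I|)\tr\cC^2$ and variance $O(nL^6+n^2\tr\cC^4)=o(n^2L^6)$. The total conditional variance is therefore $(1+o_P(1))n^2\tr\cC^2$. For $i\in I$, conditioning on $\bW_i$ gives $\E\langle\bW_i,\bB_2\rangle^4\lesssim nL^7+n^2L^6\lesssim n^2L^6$. The conditional Lyapunov ratio of order four is thus $O_P(1/n)$. The result follows with $v_n=(\tr\cC^2)^{1/2}/n$.
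\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
(i) The upper bound is Proposition~\ref{prop:power}, since $\rho\le\sqrt2\,n^{-1}\gamma^{-3/2}$.

For the lower bound, note that $\Delta\to0$. Let $M=\lceil1/\gamma\rceil$, and take $M+2$ equally spaced points spanning $[0,1]$. Their features under $k^{(n)}$ are orthonormal. Let both measures give mass $1/(2M)$ to each of the first $M$ points. On the last two points, let $\bbP$ have masses $1/4\pm\Delta/\sqrt2$ and let $\bbQ$ have masses $1/4$. Then $\|\S_\bbP-\S_\bbQ\|_2=\Delta$.

Let $\tilde T$ be the central statistic after the features of the last two points are replaced by $0$. The modified features are i.i.d. They satisfy the hypotheses of Proposition~\ref{prop:null} with $L=(\gamma+1/(2M))^{-1}\asymp1/\gamma$, because $\E\langle\psi_1,\psi_2\rangle^4=L^4/(4M)$. Hence $v_n\asymp n^{-1}\gamma^{-3/2}$.

All covariances are diagonal. The last two coordinates contribute $O_P(\Delta^2+1/n)$ to $T$, and the others contribute $O_P(1/(n\gamma))$ to the Mahalanobis term. The same holds after permutation, by Lemma~\ref{lem:perm}(i). So $T-\tilde T$ and $T^\sigma-\tilde T^\sigma$ are $o_P(v_n)$, and Lemma~\ref{lem:perm}(iii) applies.

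\medskip
(ii) Under the null, Lemma~\ref{lem:det}(i) gives
\[
\E T\le\frac{\E\|\S_{\bbP_n}-\S_{\bbQ_n}\|_2^2}{4\gamma^2}+\frac{\E\|\m_{\bbP_n}-\m_{\bbQ_n}\|^2}{2\gamma}\le\frac3{2n\gamma^2}.
\]
Markov's inequality gives the level, and \eqref{eq:crude} gives the power.

For the lower bound, first take $\bbP=\bbQ$ uniform on $[0,1]$. With probability $1-O(1/n)$ all $2n$ features are orthonormal. By Example~\ref{ex:isolated} with $x=y=1/(n\gamma)\le1$, we then have $T\ge nx^2/(2+2x)\ge1/(4n\gamma^2)$. Any threshold of level $\alpha$ is therefore eventually at least $1/(4n\gamma^2)$. Now let $\bbP$ have masses $1/2\pm\Delta/\sqrt2$ on $\{0,1\}$, and let $\bbQ$ have masses $1/2$. This pair is separated, and $T=O_P(\Delta^2+1/n)=o_P(n^{-1}\gamma^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernels}]
Constants may depend on $d$ and $h$.

\medskip
(i) By Proposition~\ref{prop:power}, it suffices to show that $L_3=o(n^2)$.

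For the Laplacian kernel, $\|k_x-k_y\|^2\le2\|x-y\|/h$. Given $0<t\le1/\gamma$, partition $\cX$ into $O((\gamma t)^{-d})$ cells of diameter at most $h\gamma t/4$. By Lemma~\ref{lem:leverage}, a point with $\ell(x)>t$ lies in a cell of mass less than $2/t$. Hence $R(\ell>t)\lesssim\gamma^{-d}t^{-d-1}$. With $t_1=\gamma^{-d/(d+1)}$,
\[
L_3\lesssim t_1^3+\gamma^{-d}\int_{t_1}^{1/\gamma}t^{1-d}\,dt\lesssim
\begin{cases}\gamma^{-2}\log(e/\gamma),&d\le2,\\ \gamma^{-3d/(d+1)},&d\ge3.\end{cases}
\]
This is $o(n^2)$ when $b<b_*$.

For the Gaussian kernel, use the feature map with coordinates $e^{-\|x\|^2/(2h)}x^\iota/\sqrt{h^{|\iota|}\iota!}$, indexed by multi-indices $\iota$. At most $(J+1)^d$ coordinates have degree $|\iota|\le J$. The others have total squared norm at most $\sum_{j>J}(d/h)^j/j!\lesssim e^{-J}$. The operator $\S_R(\S_R+\gamma\Id)^{-1}$ is dominated by both $\Id$ and $\S_R/\gamma$, so $L_1\lesssim(J+1)^d+e^{-J}/\gamma$. Taking $J=\lceil\log(1/\gamma)\rceil$ gives $L_3\le\gamma^{-2}L_1\lesssim\gamma^{-2}\log^d(e/\gamma)$, which is $o(n^2)$ when $b<1$.

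\medskip
(ii) Let $\tilde T$ be the central statistic after the features of all observations drawn from $\mu_{1/4}$ or $\mu_{3/4}$ are replaced by $0$. The modified features are i.i.d., with covariance $\S_R$ for $R=\frac12\mathrm{Unif}(\cX)$. We check the hypotheses of Proposition~\ref{prop:null}, writing $\ell$ for the leverage of this $R$ and $r=\gamma^{1/(d+1)}$.

Lemma~\ref{lem:leverage}, applied to a ball of radius $r$, gives $\ell(x)\lesssim r^{-d}+r/\gamma=2r^{-d}$. For the reverse bound take $f=\chi((\cdot-x)/r)$, where $\chi$ is smooth and compactly supported with $\chi(0)=1$. The Laplacian kernel has spectral density of order $(1+\|u\|^2)^{-(d+1)/2}$, so
\[
\|f\|_\cH^2\lesssim r^d\int|\hat\chi(u)|^2(1+\|u\|^2/r^2)^{(d+1)/2}du\lesssim1/r .
\]
Also $\int f^2dR\lesssim r^d$. The variational formula in Lemma~\ref{lem:leverage} now gives $\ell(x)\asymp r^{-d}$, uniformly on $\cX$. Put $L=\sup\ell$.

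The function $f_x=(\S_R+\gamma\Id)^{-1}k_x$ satisfies $f_x(x)=\ell(x)$ and $\|f_x\|_\cH^2\le\ell(x)/\gamma$. Therefore
\[
|f_x(y)-\ell(x)|^2\le\frac{2\|x-y\|\,\ell(x)}{h\gamma}.
\]
Since $\gamma\ell(x)\asymp r$, we get $f_x(y)\ge\ell(x)/2$ whenever $\|x-y\|\le cr$, for a small $c>0$. Consequently
\[
\E\langle\psi_1,\psi_2\rangle^4=\iint f_x(y)^4\,dR(x)\,dR(y)\gtrsim r^dL^4\asymp L^3 .
\]
As $L\asymp n^{bd/(d+1)}$ and $b\le1$, Proposition~\ref{prop:null} applies. It gives $v_n\asymp n^{3bd/(2d+2)-1}$, which is a positive power of $n$ because $b>b_*$.

It remains to compare $T$ with $\tilde T$. Truncate the series in Model 1 after $J=\lceil(\log n)^{2/3}\rceil$ terms. This moves each feature by $O(2^{-J^2/2})$. By Lemma~\ref{lem:det}(ii), it changes $T$ and $T^\sigma$ by $O(\gamma^{-2}2^{-J^2/2})=o(1)$. After truncation the non-uniform observations take $2^J=n^{o(1)}$ values. Each value has probability $2^{-J}/4$ or $3\cdot2^{-J}/4$ under each of $\bbP$ and $\bbQ$. By Chebyshev's inequality and Lemma~\ref{lem:perm}(i), the vector of their frequencies in any group is within $O_P(n^{-1/2})$ of its mean. So, with probability tending to one, the frequencies in the two groups are within a factor $4$ of each other, before and after permutation.

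Together with the last assertion of Proposition~\ref{prop:null}, this makes the regularised covariances of the truncated groups $4$-comparable. They differ from those defining $\tilde T$ by rank at most $2^J$. By Lemma~\ref{lem:det}(iii) and (iv), both $T-\tilde T$ and $T^\sigma-\tilde T^\sigma$ are $O_P(2^J)=o_P(v_n)$. Lemma~\ref{lem:perm}(iii) completes the proof.

\medskip
(iii) We argue as in Step 1 of the proof of Theorem~\ref{thm:consistent}(ii), keeping the kernel fixed. Let $\mu,\mu'$ have the same finite support $F$, and let $\delta>0$. For $\lambda>0$ and a finite set $G$ disjoint from $F$, put
\[
\bbP=\mu,\qquad\bbQ=(1-\lambda/n)\mu'+(\lambda/n)\mathrm{Unif}(G).
\]
These converge to $\mu,\mu'$, so it suffices to show that $P(T^\sigma>T)\ge1-\delta$ for large $n$. Choose $\lambda$ large, and then $|G|$ large. For a fixed $c_0>0$ and all large $n$, the following then hold with probability at least $1-\delta$:
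\begin{itemize}
\item each point of $F$ has relative frequency at least $c_0$ in both samples;
\item at most $2\lambda$ observations fall in $G$, and they are distinct;
\item $\sigma$ sends one of them, say $z$, to the first group.
\end{itemize}
On this event the unpermuted regularised covariances satisfy $\bA\preceq c_0^{-1}\bB$ and $\bB\preceq(c_0^{-1}+2\lambda/(n\gamma))\bA$, and $\bA-\bB$ has rank at most $|F|+|G|$. Since $n\gamma\to0$, the definition of $\D$ and Lemma~\ref{lem:det}(iv) give $T=O(\log(1/(n\gamma)))$.

By universality there is $f_z\in\cH$ equal to $1$ at $z$ and to $0$ on the rest of $F\cup G$. For the permuted groups,
\[
\frac{\langle f_z,\bA^\sigma f_z\rangle}{\langle f_z,\bB^\sigma f_z\rangle}=1+\frac1{n\gamma\|f_z\|^2}.
\]
The largest eigenvalue entering $\D(\bA^\sigma,\bB^\sigma)$ is at least this ratio. Hence $T^\sigma\gtrsim1/(n\gamma)$, which exceeds $T$ for large $n$.
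\end{proof}

\subsection*{Auxiliary results}

\begin{lemma}\label{lem:det}
Let $(\bA,\bB)$ and $(\bA',\bB')$ be pairs for which $\D$ is defined, and let $\Lambda\ge1$.
\begin{enumerate}
\item If $a\Id\preceq\bA,\bB\preceq b\Id$, then $\|\bA-\bB\|_2^2/(2b^2)\le\D(\bA,\bB)\le\|\bA-\bB\|_2^2/(2a^2)$.
\item In trace-class directions, $\nabla_\bA\D=\bB^{-1}-\bA^{-1}$ and $\nabla_\bB\D=-\bB^{-1}(\bA-\bB)\bB^{-1}$. Moving each feature by at most $\epsilon$ within the unit ball changes $T$ by $O(\epsilon/\gamma^2)$.
\item If both pairs are $\Lambda$-comparable, and $\bA-\bA'$ and $\bB-\bB'$ have rank at most $r$, then $|\D(\bA,\bB)-\D(\bA',\bB')|\le2r\Lambda$.
\item If $\S_\bbP+\gamma\Id\preceq\Lambda(\S_\bbQ+\gamma\Id)$, the Mahalanobis term is at most $2\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The identity $\varphi(1+x)=\int_0^1(1-t)x^2(1+tx)^{-2}dt$ gives, with $\bB_t=\bB+t(\bA-\bB)$,
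\[
\D(\bA,\bB)=\int_0^1(1-t)\|\bB_t^{-1/2}(\bA-\bB)\bB_t^{-1/2}\|_2^2\,dt .
\]
Now use $a\Id\preceq\bB_t\preceq b\Id$.

(ii) Differentiate $\tr(\bB^{-1}\bA-\Id)-\log\det(\bB^{-1}\bA)$. At regularised covariances, both gradients have operator norm at most $\gamma^{-2}$. The Mahalanobis term has gradient $O(\gamma^{-1})$ in the means and $O(\gamma^{-2})$ in $\bB$. Moving the features changes the means by at most $\epsilon$, and the covariances by at most $2\epsilon$ in trace norm.

(iii) This is the usual rank argument \cite[Appendix A]{bs}. For $t>1$, the number of eigenvalues of $\bB^{-1/2}\bA\bB^{-1/2}$ above $t$ is the largest dimension of a subspace on which $\bA-t\bB$ is positive definite. It therefore changes by at most $2r$ on passing to $(\bA',\bB')$. The same holds for the number of eigenvalues below $t<1$. Integrating against $|\varphi'(t)|$ over $[1/\Lambda,\Lambda]$ gives the bound $2r\{\varphi(\Lambda)+\varphi(1/\Lambda)\}\le2r\Lambda$.

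(iv) For every $f$, $\langle\m_\bbP,f\rangle^2\le\langle f,\S_\bbP f\rangle\le\Lambda\langle f,(\S_\bbQ+\gamma\Id)f\rangle$. So $\|(\S_\bbQ+\gamma\Id)^{-1/2}\m_\bbP\|\le\sqrt\Lambda$, and likewise for $\m_\bbQ$.
\end{proof}

\begin{lemma}\label{lem:perm}
\begin{enumerate}
\item Let $Z_1,\dots,Z_N$ be independent with average law $R$, and let $g$ be Hilbert-valued. Then $\E\|n^{-1}\sum_{i\le n}g(Z_{\sigma(i)})-\int g\,dR\|^2\le n^{-1}\int\|g\|^2dR$, and similarly for the second group.
\item The power of the permutation test lies between $1-P(T^\sigma\ge T)/\alpha$ and $P(T^\sigma\le T)/(1-\alpha)$.
\item Let $\tilde T$ be a statistic of $N$ i.i.d.\ features, defined jointly with the data and independently of $\sigma$. Suppose that $(\tilde T-\tilde T^\sigma)/v_n$ converges in law to $\cN(0,1)$ and that $T-T^\sigma=\tilde T-\tilde T^\sigma+o_P(v_n)$. Then the permutation test based on $T$ has power at most $\alpha+o(1)$.
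\end{enumerate}
\end{lemma}

\begin{proof}
(i) Centre $g$ so that $\sum_i\E g(Z_i)=0$. Each $Z_{\sigma(i)}$ has law $R$, and each cross term equals $-\sum_i\|\E g(Z_i)\|^2/(N(N-1))\le0$.

(ii) Write $P_\sigma$ for probability over $\sigma$ alone. If $T\le\hat q$, then $P_\sigma(T^\sigma\ge T)\ge\alpha$. If $T\ge\hat q$, then $P_\sigma(T^\sigma\le T)\ge1-\alpha$. Apply Markov's inequality to each.

(iii) The hypotheses give $\delta_n:=P(T^\sigma\le T,\ \tilde T^\sigma\ge\tilde T)\to0$. Rejection implies $P_\sigma(T^\sigma>T)\le\alpha$. Outside an event of probability at most $\sqrt{\delta_n}$, it therefore implies $P_\sigma(\tilde T^\sigma\ge\tilde T)\le\alpha+\sqrt{\delta_n}$. The left side is a permutation $p$-value for exchangeable data, so the power is at most $\alpha+2\sqrt{\delta_n}$.
\end{proof}

\begin{lemma}\label{lem:moments}
In the notation of Case 2 of the proof of Proposition~\ref{prop:power}, suppose that $p,q\ge1/3$, $\gamma\ge1/N$ and $\eta\le1$. Let $\bE_1,\bE_2,\bE_3$ each have the form $\sum_ia_i\bW_i$, with their own deterministic coefficients $|a_i|\le3/N$. Then, with absolute constants and for any deterministic Hilbert--Schmidt $\bB$,
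\[
\E\langle\bB,\bE_1\rangle^2\lesssim\eta\|\bB\|_2^2,\qquad\Var\|\bE_1\|_2^2\lesssim\eta^2,\qquad\E\|\bE_1\|_4^4\lesssim\eta^2,\qquad\E[\tr(\bE_1\bE_2\bE_3)]^2\lesssim\eta^2 .
\]
\end{lemma}

\begin{proof}
Since $\bbP,\bbQ\le3R$, we have $\E\langle\psi_i,v\rangle^2\le3\|v\|^2$ for all $v$, and $\E\|\psi_i\|^6\le3N^2\eta^2$. Also $\|\psi_i\|^2\le N$, so
\begin{equation}\label{eq:Wr}
\E\|\bW_i\|_2^r\lesssim N^{r-1}\eta^2\qquad(3\le r\le6).
\end{equation}
Let $\psi,\psi'$ be independent, each distributed as one of the $\psi_i$, with centred tensors $\bW,\bW'$. Centring in both variables is an orthogonal projection in $L^2$. Hence
\begin{equation}\label{eq:pair}
\begin{split}
\E\langle\bW,\bW'\rangle^2\le\E\langle\psi,\psi'\rangle^4&\le\E\big[\|\psi\|^2\|\psi'\|^2\langle\psi,\psi'\rangle^2\big]\\
&\le\tfrac12\E\big[(\|\psi\|^4+\|\psi'\|^4)\langle\psi,\psi'\rangle^2\big]\le9N^2\eta^2 .
\end{split}
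\end{equation}
The covariance operator of $\bW_i$ thus has Hilbert--Schmidt norm at most $3N\eta$, and so
\begin{equation}\label{eq:linear}
\E\langle\bB,\bW_i\rangle^2\le3N\eta\|\bB\|_2^2 .
\end{equation}
Summing over $i$ proves the first bound. For the second, write $\|\bE_1\|_2^2=\sum_{i,j}a_ia_j\langle\bW_i,\bW_j\rangle$. Terms with different index sets $\{i,j\}$ are uncorrelated, so \eqref{eq:Wr} and \eqref{eq:pair} give variance $O(\eta^2)$.

For the third bound, expand $\tr\bE_1^4$ and use $\tr(\bW_i\bW_j\bW_i\bW_j)\le\tr(\bW_i^2\bW_j^2)$:
\[
\E\|\bE_1\|_4^4\le\sum_ia_i^4\,\E\|\bW_i\|_2^4+3\sum_{i\ne j}a_i^2a_j^2\tr(\E\bW_i^2\;\E\bW_j^2).
\]
The first sum is $O(\eta^2)$ by \eqref{eq:Wr}. So is the second, by \eqref{eq:pair} and $\E\bW_i^2\preceq\E[\|\psi_i\|^2\psi_i\otimes\psi_i]$.

Finally let $F=\tr(\bE_1\bE_2\bE_3)$. Only terms with three equal indices contribute to its mean, so $|\E F|\lesssim\eta^2$ by \eqref{eq:Wr}. Let $F_i$ be $F$ with $\bW_i$ replaced by $0$. The Efron--Stein inequality gives $\Var F\le\sum_i\E(F-F_i)^2$. Up to bounded factors, $F-F_i$ is a sum of seven terms of the forms
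\[
N^{-1}\tr(\bW_i\bE'\bE''),\qquad N^{-2}\tr(\bW_i^2\bE'),\qquad N^{-3}\tr\bW_i^3,
\]
where $\bE',\bE''$ are sums of the same kind that omit index $i$. For the first form, condition on $\bE',\bE''$ and use \eqref{eq:linear}, the inequality $\|\bE'\bE''\|_2\le\|\bE'\|_4\|\bE''\|_4$ and the third bound. For the second form, condition on $\bW_i$ and use the first bound and \eqref{eq:Wr}. For the third form use \eqref{eq:Wr}. The second moments are $O(\eta^3/N)$, $O(\eta^3/N)$ and $O(\eta^2/N)$ respectively. Thus $\Var F\lesssim\eta^2$.
\end{proof}

The formula in the next lemma is the relation between leverage and regularised Christoffel functions \cite{pbv}.

\begin{lemma}\label{lem:leverage}
For a finite measure $R$, a point $x$ and a Borel set $A$ with $R(A)>0$,
\[
\ell(x)=\sup_{f\in\cH\setminus\{0\}}\frac{f(x)^2}{\int f^2dR+\gamma\|f\|^2}\le\frac1{R(A)}+\frac1\gamma\sup_{y\in A}\|k_x-k_y\|^2 .
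\]
\end{lemma}

\begin{proof}
The equality is the Cauchy--Schwarz inequality for the form $\langle f,(\S_R+\gamma\Id)f\rangle$. Averaging $|f(x)|\le|f(y)|+\|f\|\|k_x-k_y\|$ over $y\in A$ gives
\[
|f(x)|\le R(A)^{-1/2}\|f\|_{L^2(R)}+\|f\|\sup_{y\in A}\|k_x-k_y\|.
\]
Another application of Cauchy--Schwarz gives the bound.
\end{proof}

\begin{lemma}[{Tropp \cite[Theorem 7.7.1]{tropp}}]\label{lem:bernstein}
Let $\bW_i$ be finitely many independent, centred, self-adjoint Hilbert--Schmidt operators with $\|\bW_i\|_\op\le L$. Suppose that $\sum_i\E\bW_i^2\preceq\bB$ with $\bB$ trace class, and put $v=\|\bB\|_\op$. For $t\ge\sqrt v+L/3$,
\[
P\Big(\Big\|\sum_i\bW_i\Big\|_\op>t\Big)\le\frac{8\tr\bB}v\exp\Big(-\frac{t^2}{2v+2Lt/3}\Big).
\]
\end{lemma}

The cited theorem bounds the largest eigenvalue of a sum of matrices. Applying it with both signs to increasing finite-dimensional compressions gives the form above.

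\end{document}
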